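# The Trade-off Between Dimension and Regret for Convex Surrogates in Hierarchical Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

In hierarchical classification the labels are nodes of a tree, and a prediction is charged its tree distance to the truth. Ramaswamy, Tewari and Agarwal (2015) proved linear excess risk bounds for this loss using cascade surrogates, whose dimension and regret constant both grow with the height of the tree. We study how small these two quantities can be simultaneously, over all convex surrogates, once the scale of the surrogate is fixed. For every weighted tree with $L$ leaves and every $k\ge1$, we construct a surrogate of dimension $4k$ with constant $O(kL^{1/k})$. We show that in dimension $d$ a constant of $\Omega(L^{1/d})$ is unavoidable in the worst case, and that dimension $2\lceil\log_2L\rceil+1$ attains the exact optimum over all dimensions. For each individual tree, the dimension needed to reach a prescribed constant is determined by the packing numbers of the tree, up to a factor $O(\log\log L)$.

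## 1. Introduction

Taxonomies of documents, patents and proteins can have many thousands of classes. A surrogate loss for such a problem should need few real-valued functions to be learned. It should also guarantee that a small surrogate regret forces a comparably small regret in the evaluation metric. We study the conflict between these requirements when the metric is the tree distance.

Ramaswamy et al. (2015a) reduced this problem to one classification problem with a reject option per level of the tree, and obtained linear excess risk bounds (their Theorems 4 and 6). With the binary encoded predictions (BEP) surrogate of Ramaswamy et al. (2015b) at each level, their cascade has dimension $O(h\log n)$ for a tree with $n$ nodes and height $h$. Cao et al. (2024) gave consistent surrogates for a generalization of the loss. Nowak-Vila et al. (2022) showed that the $n$-dimensional max-margin loss embeds the tree distance. It therefore has a linear bound under a suitable predictor (Finocchiaro et al., 2024), although the argmax predictor can fail (Fei & Luo, 2026).

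General lower bounds on dimension (Ramaswamy & Agarwal, 2016; Finocchiaro et al., 2021) concern consistency alone. Nueve et al. (2024) reduce dimension by giving up consistency on some distributions, and Osokin et al. (2017) emphasize the role of the constants in regret bounds. We know of no earlier result that determines how the best constant for the tree distance depends on the dimension. Our contributions are as follows, with constants normalized as in Section 2.

- For every $k$ we give an explicit convex surrogate of dimension $4k$ with constant $O(kL^{1/k})$, whatever the height and edge lengths (Theorem 6).
- We prove a lower bound for all convex surrogates and predictors (Theorem 7). In the worst case, the dimension needed for a constant $K\ge(\log_2L)^2$ is then $\Theta(1+\log L/\log 2K)$ (Corollary 8).
- We show that the smallest possible constant is exactly 1, and that logarithmic dimension attains it (Proposition 3 and Theorem 7).
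- For every tree and every $K\ge2$, we determine the required dimension up to a factor $O(\log\log L)$ (Theorem 9).

**Table 1.** Guarantees for the unweighted complete binary tree of height $h$, where $L=2^h$.

| Surrogate | Dimension | Normalized constant |
|---|---|---|
| OvA-Cascade (Ramaswamy et al., 2015a) | $\Theta(L)$ | $h+\frac12$ |
| Cascade with BEP components (ibid.) | $h(h+3)/2$ | $2h$ |
| Proposition 3 | $\le 2h+1$ | $1$ |
| Theorem 6 | $4k$ | $O(kL^{1/k})$ |
| Any convex surrogate (Theorem 7) | $d$ | $\ge\max\{1,\,L^{1/d}/(16h)\}$ |

## 2. Preliminaries

Let $H=([n],E,W)$ be a rooted tree with $n\ge2$ nodes and edge lengths $w_e>0$. Let $\ell^H(y,y')$ be the length of the path between $y$ and $y'$. We write $L$ for the number of leaves (nodes without children) and $\Lambda=\max_{y,y'}\ell^H(y,y')$ for the diameter.

A *convex surrogate of dimension $d$* is a function $\psi:[n]\times\mathbb R^d\to\mathbb R_+$ that is convex in its second argument. A *predictor* is a measurable map $\Upsilon:\mathbb R^d\to[n]$. For a distribution $D$ on $\mathcal X\times[n]$, the regrets $\mathbf R^{\ell^H}_D$ and $\mathbf R^\psi_D$ are expected losses minus their infima over measurable functions. We seek excess risk bounds
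$$\mathbf R_D^{\ell^H}[\Upsilon\circ\mathbf f]\le\xi\cdot\mathbf R_D^\psi[\mathbf f]\qquad\text{for all }D\text{ and all }\mathbf f:\mathcal X\to\mathbb R^d.\tag{1}$$

Rescaling $\psi$ changes $\xi$ arbitrarily, so a normalization is needed. Define the *size* of $\psi$ by
$$B(\psi)=\inf_{\mathbf u}\max_y\psi(y,\mathbf u),$$
and call $\xi B(\psi)/\Lambda$ the *normalized constant* of the bound (1). By the minimax theorem, $B(\psi)$ is the largest Bayes risk of $\psi$ over all distributions. The binary hinge loss has normalized constant 1. The two cascades in Table 1 have sizes $2h$ and $h$, and their published bounds have $\xi=h+\frac12$ and $\xi=4h$.

Let $\kappa_d(H)$ be the infimum of the normalized constant over all convex surrogates of dimension $d$ and all predictors. Let $d_K(H)$ be the least dimension in which some bound (1) has normalized constant at most $K$.

### 2.1. Conventions and Notations

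Let $\Delta_n$ be the probability simplex and $(a)_+=\max(a,0)$. For a node $y$, an edge $e$ and $\mathbf p\in\Delta_n$, define
$$\pi(y)=\{\text{edges between the root and }y\},\qquad \chi_y(e)=\mathbf 1(e\in\pi(y)),\qquad S_e(\mathbf p)=\sum_yp_y\chi_y(e).$$
For $\omega\in[0,1]^E$, let $\ell^\omega$ be the path pseudometric with edge lengths $w_e\omega_e$.

We write $\mathbf R_{\mathbf p}$ for the regret at a single instance with label distribution $\mathbf p$. By integration over instances, (1) is equivalent to $\mathbf R^{\ell^H}_{\mathbf p}[\Upsilon(\mathbf u)]\le\xi\,\mathbf R^\psi_{\mathbf p}[\mathbf u]$ for all $\mathbf p$ and $\mathbf u$. Ties are broken in favor of the smaller index. Full proofs are in the supplementary material.

## 3. Edge Scores for the Tree-Distance Loss

We work with edges instead of levels. For a vector of *edge scores* $\mu\in[0,1]^E$, put
$$\ell^H(y,\mu)=\sum_ew_e|\chi_y(e)-\mu_e|,$$
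so that $\ell^H(y,\chi_v)=\ell^H(y,v)$.

The edges with $S_e(\mathbf p)>\frac12$ form a path $\pi(v^*)$. Minimizing edge by edge shows that $\chi_{v^*}$ has the least expected loss among all score vectors. In particular $v^*$ is Bayes optimal, as in Theorem 1 of Ramaswamy et al. (2015a). The regret of $\mu$ is
$$\mathbf R^{\ell^H}_{\mathbf p}[\mu]=\sum_ew_e\,|2S_e(\mathbf p)-1|\cdot\big|\mu_e-\mathbf 1(S_e(\mathbf p)>\tfrac12)\big|.\tag{2}$$
Any scores can be rounded to a node at the cost of a factor 2.

**Lemma 1.** *Let $\operatorname{round}(\mu)=\operatorname{argmin}_v\ell^H(v,\mu)$. For all $\mathbf p$ and $\mu$,*
$$\mathbf R^{\ell^H}_{\mathbf p}[\operatorname{round}(\mu)]\le2\,\mathbf R^{\ell^H}_{\mathbf p}[\mu].$$

Say that $\psi$ *admits edge scores* if there is a measurable map $\mathbf u\mapsto\mu(\mathbf u)$ with $\mathbf R^{\ell^H}_{\mathbf p}[\mu(\mathbf u)]\le\mathbf R^\psi_{\mathbf p}[\mathbf u]$ for all $\mathbf p,\mathbf u$. By Lemma 1, such a surrogate satisfies (1) with $\xi=2$.

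Our scores come from a constructive form of the classical fact that pairwise intersecting balls in a metric tree have a common point (see Dress, 1984).

**Lemma 2.** *Let $\omega\in[0,1]^E$, and let $\rho\in\mathbb R^n_+$ satisfy $\rho_y+\rho_{y'}\ge\ell^\omega(y,y')$ for all $y,y'$. There is an explicit $\mu\in[0,1]^E$, measurable in $(\omega,\rho)$, such that for all $y$,*
$$\ell^H(y,\mu)\le\rho_y+\sum_{e\in\pi(y)}w_e(1-\omega_e).$$

## 4. The Max-Norm Surrogate

A tree has an isometric embedding $\phi$ into $\ell_\infty^{O(\log L)}$ (Linial et al., 1995; Fitzpatrick & Nowakowski, 2000; see Chalmers, 2026, for recent work). Together with Section 3, this known embedding settles one end of the trade-off.

**Proposition 3.** *There is an isometric embedding $\phi$ of $H$ into $\ell_\infty^d$ with $d\le2\lceil\log_2L\rceil+1$. The surrogate $\psi(y,\mathbf u)=\|\mathbf u-\phi(y)\|_\infty$ admits edge scores and has size at most $\Lambda/2$. Hence it satisfies (1) with normalized constant at most 1.*

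Isometric embeddings cannot take us much further, since a star needs $\log_2L$ coordinates.

## 5. Quantile Surrogate for Hierarchical Classification

To go below logarithmic dimension, we let the embedding depend on the prediction. Half of the coordinates estimate quantiles of the digits of a label code. These quantiles select a subtree, and the other half of the coordinates locate a point in an embedding of that subtree alone.

Fix $k\ge1$ and let $b=4\lceil L^{1/k}\rceil+2\le10L^{1/k}$. The code comes from the next lemma, whose proof uses the heavy-child ordering of Sleator & Tarjan (1983).

**Lemma 4.** *There are ranks $\operatorname{rk}(e)\in[k]$ and closed intervals $I_{e,j}\subseteq[1,b]$ with integer endpoints, for $e\in E$ and $j\in[k]$, such that:*

*(a) If $g$ lies below $e$, then $\operatorname{rk}(g)\ge\operatorname{rk}(e)$ and $I_{g,j}\subseteq I_{e,j}$ for all $j$.*

*(b) Any two edges with the same upper endpoint can be named $e,e'$ so that the following holds. For every $g$ equal to or below $e'$ with $\operatorname{rk}(g)\ge\operatorname{rk}(e)$, some $j$ has $\max I_{e,j}<\min I_{g,j}$.*

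Give a non-root node $y$ the digits $c_{y,j}=\min I_{e,j}$, where $e$ joins $y$ to its parent. Give the root the digits $1$. Then $c_{y,j}\in I_{e,j}$ for every $e\in\pi(y)$.

**The embedding.** Write $\mathbf u=(\mathbf t,\mathbf s)$ with $\mathbf t=(t_j^-,t_j^+)_{j\in[k]}\in\mathbb R^{2k}$ and $\mathbf s\in\mathbb R^{2k}$. For $j\in[k]$ put
$$\delta^\pm_{e,j}=\operatorname{dist}(t_j^\pm,I_{e,j}),\qquad\gamma_{e,j}=\max(t_j^-,t_j^+)-\max I_{e,j}.$$
Each edge receives a gate $\omega_e\in[0,1]$ and a direction $\mathbf o_e\in[-1,1]^{2k}$, both functions of $\mathbf t$:
$$\omega_e=\Big(1-4\max_j\min(\delta^-_{e,j},\delta^+_{e,j})\Big)_+,$$
$$o_{e,j}=1-(4\gamma_{e,j}-1)_++(4\gamma_{e,j}-3)_+,\qquad o_{e,k+j}=2\cdot\mathbf 1(\operatorname{rk}(e)\ge j)-1.$$
Set $\phi_{\mathbf t}(y)=\sum_{e\in\pi(y)}w_e\omega_e\mathbf o_e$.

**The surrogate.** The dependence on $\mathbf t$ destroys convexity. We restore it with a correction $C_e$, using the standard calculus of differences of convex functions (Hartman, 1959). Define
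$$Q_e=\sum_{j=1}^k\max(\delta^-_{e,j},\delta^+_{e,j}),\qquad P_e=Q_e+\max_j\min(\delta^-_{e,j},\delta^+_{e,j}),$$
$$G_e=\max(1+4Q_e,4P_e)+4P_e,\qquad G_{e,j}=(4\gamma_{e,j}-1)_++(4\gamma_{e,j}-3)_+,$$
$$C_e=\tfrac12\omega_e^2+2G_e+\sum_{j=1}^k\big(\tfrac12o_{e,j}^2+2G_{e,j}\big).$$
Let $\lambda(a)=\max(5a,-3a)$, a quantile loss (Koenker & Bassett, 1978), and put
$$V(y,\mathbf t)=\sum_{e\in\pi(y)}w_eC_e+41\Lambda\sum_{j=1}^k\big[\lambda(t_j^--c_{y,j})+\lambda(c_{y,j}-t_j^+)\big].$$
The last sum draws $t_j^-$ and $t_j^+$ towards the $\frac38$ and $\frac58$ quantiles of digit $j$. The *quantile surrogate* is
$$\psi^{\rm qu}(y,(\mathbf t,\mathbf s))=\|\mathbf s-\phi_{\mathbf t}(y)\|_\infty+\sum_{e\in\pi(y)}w_e(1-\omega_e)+V(y,\mathbf t).\tag{3}$$

**Lemma 5.**

*(a) For all $\mathbf t,y,y'$, we have $\|\phi_{\mathbf t}(y)-\phi_{\mathbf t}(y')\|_\infty=\ell^{\omega(\mathbf t)}(y,y')$.*

*(b) For all $e$, all $i\in[2k]$ and both signs, $C_e-\omega_e\pm\omega_eo_{e,i}$ is convex in $\mathbf t$. Also, $C_e$ is $40$-Lipschitz in each coordinate.*

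*(c) For every $\mathbf p$, the function $\sum_yp_yV(y,\cdot)$ has a minimizer $\mathbf t^*\in[1,b]^{2k}$ over $\mathbb R^{2k}$. It satisfies $\omega_e(\mathbf t^*)=1$ whenever $S_e(\mathbf p)>\frac12$.*

*Proof outline.* For (a), every path is traversed at full speed in some coordinate, supplied either by a rank threshold or by a digit. For (b), the squares in $C_e$ convexify the product $\omega_eo_{e,i}$, and the $G$ terms absorb the concave kinks of its factors. For (c), an interval holding more than half of the mass contains one of the two quantiles with a fixed margin. The correction is too weak to overcome that margin. □

By part (a) and the triangle inequality, the following predictor is well defined.

> **Algorithm 1** Prediction $\Upsilon^{\rm qu}$
>
> **Input:** $(\mathbf t,\mathbf s)\in\mathbb R^{4k}$.
> 1. Compute $\omega(\mathbf t)$ and $\rho_y=\|\mathbf s-\phi_{\mathbf t}(y)\|_\infty$ for all $y$.
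> 2. Compute the scores $\mu$ of Lemma 2.
> 3. Return $\operatorname{round}(\mu)$.

We can now state the main result.

**Theorem 6.** *For every weighted tree $H$ and every $k\ge1$, $\psi^{\rm qu}$ is a convex surrogate of dimension $4k$ that admits edge scores. For all $D$ and $\mathbf f:\mathcal X\to\mathbb R^{4k}$,*
$$\mathbf R_D^{\ell^H}[\Upsilon^{\rm qu}\circ\mathbf f]\le2\,\mathbf R_D^{\psi^{\rm qu}}[\mathbf f].$$
*Moreover, $\psi^{\rm qu}\le5000\,kL^{1/k}\Lambda$ on the box $[1,b]^{2k}\times[-\Lambda,\Lambda]^{2k}$, which contains a risk minimizer for every $\mathbf p$. In particular,*
$$\kappa_{4k}(H)\le10^4\,k\,L^{1/k}.$$

Thus the upper bound also holds if size is measured by the whole range of the surrogate on a convex set containing a minimizer for each $\mathbf p$. The lower bounds below use the smaller quantity $B(\psi)$, so our conclusions hold under either convention.

## 6. Lower Bounds for Convex Surrogates

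The next theorem assumes no structure beyond convexity, and does not require infima to be attained. Its second part adapts the packing of homothetic copies used by Danzer & Grünbaum (1962) for antipodal sets. For $\varepsilon\in(0,1]$, let $N(\varepsilon)$ be the largest number of nodes with pairwise distances at least $\varepsilon\Lambda$.

**Theorem 7.** *For every $H$, every $d\ge1$ and every $\varepsilon\in(0,1]$,*
$$\text{(a)}\quad\kappa_d(H)\ge1,\qquad\qquad\text{(b)}\quad\kappa_d(H)\ge\frac{\varepsilon}{16}\,N(\varepsilon)^{1/d}.$$

By (a), the constant in Proposition 3 is optimal for every tree. By (b), every unweighted tree of height $h$ has $\kappa_d(H)\ge L^{1/d}/(16h)$.

**Corollary 8.** *Let $H$ range over weighted trees with $L\ge2$ leaves.*

*(a) For every $d\ge4$,*
$$\tfrac1{16}L^{1/d}\le\sup_H\kappa_d(H)\le2500\,d\,L^{1/\lfloor d/4\rfloor}.$$

*(b) For each fixed $K\ge1$, $\max_Hd_K(H)=\Theta(\log L)$. Uniformly over $K\ge(\log_2L)^2$,*
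$$\max_Hd_K(H)=\Theta\Big(1+\frac{\log L}{\log 2K}\Big).$$

The rate $L^{\Theta(1/d)}$ also governs the distortion of trees in $d$-dimensional Euclidean space (Gupta, 2000). A distorted embedding does not by itself give a bound of the form (1), because distortion can change the optimal prediction.

## 7. Optimal Dimension for a Given Hierarchy

Counting leaves is wasteful when most of them lie close together. For $K\ge2$ define
$$\operatorname{ent}_K(H)=\sup_{0<\varepsilon\le1}\frac{\log N(\varepsilon)}{\log(K/\varepsilon)}.$$
Since (2) is a sum over edges, we can apply Theorem 6 separately at different length scales. This nearly matches Theorem 7 on every tree.

**Theorem 9.** *There is an absolute constant $C$ such that, for every weighted tree $H$ and every $K\ge2$,*
$$\tfrac15\operatorname{ent}_K(H)\le d_K(H)\le C\,\big(1+\operatorname{ent}_K(H)\big)\log_2\log_2(4L).$$

## 8. Conclusion

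The optimal regret constant for the tree-distance loss needs only logarithmic dimension, and in a fixed dimension $d\ge4$ the worst-case constant is $L^{\Theta(1/d)}$. Two gaps remain: the exponent is located only between $1/d$ and $1/\lfloor d/4\rfloor$, and Theorem 9 loses a doubly logarithmic factor. We have not optimized numerical constants or evaluated the surrogates empirically. As in the bounds we improve, regret is measured against all measurable functions.

# Supplementary Material

## A. Additional Notation and Setup

Let $\mathbf 1_y\in\Delta_n$ be the point mass at $y$, and write $\psi(\mathbf p,\mathbf u)=\sum_yp_y\psi(y,\mathbf u)$. We use the same convention for $\ell^H$ and $V$. All Lipschitz constants of functions of $\mathbf t$ refer to changing one coordinate at a time. A convex surrogate is finite on $\mathbb R^d$, and hence continuous.

## B. Proofs

### B.1. Proof of Lemma 1

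Let $\hat v=\operatorname{round}(\mu)$, and let $v^*=v_0,\dots,v_m=\hat v$ be the path between these nodes, with edges $e_1,\dots,e_m$. Put $a_i=|\mu_{e_i}-\chi_{v^*}(e_i)|$, so that $|\mu_{e_i}-\chi_{\hat v}(e_i)|=1-a_i$. By the choice of $\hat v$, for every $i$,
$$0\le\ell^H(v_{i-1},\mu)-\ell^H(\hat v,\mu)=\sum_{l\ge i}w_{e_l}(2a_l-1).\tag{4}$$

Let $g_i=|2S_{e_i}(\mathbf p)-1|$ and $g_0=0$. The side of any edge that contains $v^*$ has mass at least $\frac12$. So $g_i$ equals one minus twice the mass of the side of $e_i$ containing $\hat v$, and it is nondecreasing in $i$.

Multiply (4) by $g_i-g_{i-1}\ge0$ and sum over $i$. This gives $\sum_lw_{e_l}g_l\le2\sum_lw_{e_l}g_la_l$. By (2), the left side is the regret of $\hat v$, and the right side is at most twice the regret of $\mu$. □

### B.2. Proof of Lemma 2

Measure lengths using $w'_e=w_e\omega_e$, and let $z_y$ be the length of $\pi(y)$. Choose $y_0$ maximizing $z_y-\rho_y$, and let $a=(z_{y_0}-\rho_{y_0})_+\le z_{y_0}$. For $e\in\pi(y_0)$ with $w'_e>0$, let $\zeta_e$ be the fraction of $e$ lying within distance $a$ of the root. Set $\zeta_e=0$ for all other edges, and put $\mu_e=\omega_e\zeta_e$.

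Fix $y$, and let $c$ be the length of $\pi(y)\cap\pi(y_0)$. Then
$$\sum_ew'_e|\chi_y(e)-\zeta_e|=z_y+a-2\min(a,c).$$
If $a\le c$, this equals $z_y-a$, which is at most $\rho_y$ by the choice of $y_0$. If $a>c$, then $a=z_{y_0}-\rho_{y_0}$, and it equals $\ell^\omega(y,y_0)-\rho_{y_0}\le\rho_y$. The lemma follows from the identity
$$|\chi_y(e)-\mu_e|=\omega_e|\chi_y(e)-\zeta_e|+\chi_y(e)(1-\omega_e).\qquad□$$

### B.3. Proof of Proposition 3

We recall the standard centroid argument for the embedding. We claim that a tree with $m\ge2$ degree-one nodes has a family of at most $2\lceil\log_2(m-1)\rceil+1$ orientations, such that every path is a directed path in one of them. This is clear for $m=2$.

For $m\ge3$, choose a node $v$ whose branches each contain at most $m/2$ degree-one nodes. While there are at least four groups of branches, merge the two smallest. This leaves at most three groups, each with at most $m/2$ such nodes.

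Each group together with $v$ is a tree with $m'$ degree-one nodes, where $m'-1\le\lceil(m-1)/2\rceil$. These trees are edge-disjoint, so their families can be used in parallel. Two more orientations handle the paths between groups: for $i=1,2$, direct group $i$ towards $v$ and all other edges away from $v$. The claim follows by induction.

For $H$ we have $m\le L+1$. Let $\phi(y)_i$ be the signed length of $\pi(y)$ in orientation $i$. Each coordinate is 1-Lipschitz for $\ell^H$, and every distance is attained in some coordinate. So $\phi$ is isometric.

The center of the bounding box of $\phi([n])$ shows that $B(\psi)\le\Lambda/2$. Lemma 2 with $\omega\equiv1$ and $\rho_y=\psi(y,\mathbf u)$ gives scores with $\ell^H(\mathbf p,\mu)\le\psi(\mathbf p,\mathbf u)$. Also $\inf\psi(\mathbf p,\cdot)\le\psi(\mathbf p,\phi(v^*))=\ell^H(\mathbf p,v^*)$. Subtracting shows that $\psi$ admits edge scores. □

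### B.4. Proof of Lemma 4

Let $\beta=\lceil L^{1/k}\rceil$ and $m_j=\beta^{k-j}$ for $0\le j\le k$. Call an edge *$j$-big* if at least $m_j$ leaves lie below it, and *$j$-small* otherwise. Let $\operatorname{rk}(e)$ be the least $j\ge1$ for which $e$ is $j$-big. It exists because $m_k=1$.

Number the leaves $1,\dots,L$ in depth-first order, always visiting last a child with the most leaves. The leaf sets of edges are intervals, and any two are nested or disjoint. Call $x\in[L]$ *$j$-free* if no $j$-small edge has both $x$ and $x+1$ below it. We need two observations.

**(i)** Any $m_j$ consecutive elements of $[L]$ include a $j$-free one. Otherwise $m_j+1$ consecutive leaves would be linked by overlapping leaf sets of $j$-small edges. They would then all lie below one $j$-small edge, which is impossible.

**(ii)** Let $A_j$ be the set of last leaves of $j$-big edges. Its elements are $j$-free and at least $m_j$ apart.

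To see this, let $x$ be the last leaf of a $j$-big edge $e$. Any edge having both $x$ and $x+1$ below it lies above $e$, and so is $j$-big. Next, if $e$ has a $j$-big child edge, then its last child edge is $j$-big. Hence $x$ is the last leaf of a $j$-big edge with no $j$-big child. Such edges have disjoint leaf sets, each of size at least $m_j$, which gives the spacing.

**The digits.** Let $Z_0=\{L\}$. Obtain $Z_j$ from $Z_{j-1}\cup A_j$ by adding one $j$-free element from each window $\{(i-1)m_j+1,\dots,im_j\}\subseteq[L]$. Since $(j-1)$-free implies $j$-free, all elements of $Z_j$ are $j$-free.

Cutting after each element of $Z_j$ partitions the leaves into *$j$-blocks*. These partitions are nested, and the leaves of a $j$-small edge lie in a single $j$-block. Each window contains a cut, so $j$-blocks have at most $2m_j$ leaves. This also holds for $j=0$, since $L\le m_0$.

A $(j-1)$-block therefore has at most $2\beta m_j$ leaves. It contains one element of $Z_{j-1}$ and at most $2\beta$ elements of $A_j$, and it meets at most $2\beta+1$ windows. So it splits into at most $4\beta+2=b$ blocks.

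Define digit $j$ of a leaf to be the index, from left to right, of its $j$-block within its $(j-1)$-block. Let $I_{e,j}$ be the convex hull of the $j$th digits of the leaves below $e$. Part (a) is immediate.

For (b), let $e$ be visited before $e'$, and let $r=\operatorname{rk}(e)\le\operatorname{rk}(g)$. The last leaf of $e$ belongs to $Z_r$, so no $r$-block meets the leaf sets of both $e$ and $g$. Let $j\in[r]$ be the least index for which no $j$-block meets both.

Each of the two leaf sets lies in a single $(j-1)$-block, because either $j=1$ or both edges are $(j-1)$-small. By minimality of $j$, it is the same block. All leaves of $e$ precede all leaves of $g$, so $\max I_{e,j}<\min I_{g,j}$. □

### B.5. Proof of Lemma 5

**Part (a).** Call $e$ *active* if $\omega_e>0$. By Lemma 4(a), edges above an active edge are active. Let $F$ and $F'$ be the sets of active edges in $\pi(y)\setminus\pi(y')$ and $\pi(y')\setminus\pi(y)$, respectively. Then
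$$\phi_{\mathbf t}(y)-\phi_{\mathbf t}(y')=\sum_{e\in F}w_e\omega_e\mathbf o_e-\sum_{e\in F'}w_e\omega_e\mathbf o_e,$$
which has norm at most $\ell^\omega(y,y')$. For equality, it suffices to find a coordinate of the directions that is $+1$ throughout one of $F,F'$ and $-1$ throughout the other.

If either set is empty, coordinate $k+1$ works. Otherwise, the top edges of $F$ and $F'$ have the same upper endpoint. Exchanging $y$ and $y'$ if necessary, they are $e\in F$ and $e'\in F'$ as named in Lemma 4(b). Let $g$ be the lowest edge of $F'$.

*Case 1: $\operatorname{rk}(g)<\operatorname{rk}(e)$.* By monotonicity of ranks, coordinate $k+\operatorname{rk}(e)$ is $+1$ on $F$ and $-1$ on $F'$.

*Case 2: $\operatorname{rk}(g)\ge\operatorname{rk}(e)$.* Take $j$ with $\max I_{e,j}+1\le\min I_{g,j}$. Both edges are active, so each of these two intervals is at distance less than $\frac14$ from one of $t_j^-,t_j^+$. The number near $I_{g,j}$ must be the larger one. Hence $\gamma_{g,j}<\frac14$ and $\gamma_{e,j}>\frac34$.

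By nesting of the intervals, the first inequality holds for all edges of $F'$ and the second for all edges of $F$. So coordinate $j$ is $+1$ on $F'$ and $-1$ on $F$.

**Part (b).** Drop the subscript $e$. The functions $\delta_j^\pm$, $\gamma_j$ and $Q$ are convex and 1-Lipschitz. So is
$$P=\max_j\Big[\delta_j^-+\delta_j^++\sum_{i\ne j}\max(\delta_i^-,\delta_i^+)\Big].$$
Since $\omega=\max(1+4Q,4P)-4P$, both functions $G\pm\omega$ are convex. Likewise $G_j\pm o_j$ are convex for $j\in[k]$. Consequently
$$2G+a\omega\quad\text{and}\quad2G_j+ao_j\quad\text{are convex whenever }|a|\le2.\tag{5}$$

Fix $i\in[2k]$ and a sign. Regard
$$\Gamma=\tfrac12\omega^2+\tfrac12\sum_{j=1}^ko_j^2-\omega\pm\omega o_i$$
as a function of independent variables $(\omega,o_1,\dots,o_k)\in[0,1]\times[-1,1]^k$, where $o_i$ is a constant sign if $i>k$. It is a convex quadratic, and its partial derivatives lie in $[-2,2]$ on this domain.

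Write $\Gamma$ as the supremum of its tangent planes at points of the domain, substitute the functions of $\mathbf t$, and add $2G+2\sum_jG_j$. By (5), the result is a supremum of convex functions of $\mathbf t$. It equals $C-\omega\pm\omega o_i$.

For the Lipschitz bound, vary $t_j^-$ or $t_j^+$. The only terms of $C$ that change are $\frac12\omega^2$, $2G$, $\frac12o_j^2$ and $2G_j$. Their Lipschitz constants are at most $4$, $16$, $4$ and $16$, which sum to $40$.

**Part (c).** The function $V(\mathbf p,\cdot)$ is continuous and coercive, so it has a minimizer $\mathbf t^*$. By (b), its correction part $\sum_yp_y\sum_{e\in\pi(y)}w_eC_e$ is $40\Lambda$-Lipschitz. Outside $[1,b]$, moving a coordinate towards $[1,b]$ decreases the quantile part at rate at least $3\cdot41\Lambda$. Hence $\mathbf t^*\in[1,b]^{2k}$.

Suppose $S_e(\mathbf p)>\frac12$ and fix $j$. With $Y\sim\mathbf p$, let $m_-$ and $m_+$ be the probabilities that $c_{Y,j}$ lies strictly to the left and strictly to the right of $I_{e,j}$. Then $m_-+m_+<\frac12$, so one of them is less than $\frac14$.

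Assume $m_-<\frac14$, and consider $\tau\mapsto\mathbf E\,\lambda(\tau-c_{Y,j})$. To the left of $I_{e,j}$ its slopes are at most $5m_--3(1-m_-)\le-1$. To the right they are at least $5(1-m_+)-3m_+\ge1$.

If coordinate $t_j^-$ of $\mathbf t^*$ were at distance $a>0$ from $I_{e,j}$, moving it to the nearest endpoint would decrease $V(\mathbf p,\cdot)$ by at least $(41-40)\Lambda a$. This is impossible, so $\delta^-_{e,j}=0$. Symmetrically, $m_+<\frac14$ gives $\delta^+_{e,j}=0$. One of these holds for every $j$, so $\omega_e(\mathbf t^*)=1$. □

### B.6. Proof of Theorem 6

**Convexity.** Apart from its convex quantile terms, (3) equals
$$\max_{i\in[2k],\ \sigma=\pm1}\Big[\sigma s_i+\sum_{e\in\pi(y)}w_e\big(1+C_e-\omega_e-\sigma\omega_eo_{e,i}\big)\Big].$$
This is jointly convex in $(\mathbf t,\mathbf s)$ by Lemma 5(b). All terms of (3) are nonnegative.

**Regret.** Fix $\mathbf p$ and $\mathbf u=(\mathbf t,\mathbf s)$. Let $\mu$ be the scores from Algorithm 1, and let $\mathbf t^*$ be as in Lemma 5(c). Lemma 2 gives
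$$\psi^{\rm qu}(\mathbf p,\mathbf u)\ge\ell^H(\mathbf p,\mu)+V(\mathbf p,\mathbf t)\ge\ell^H(\mathbf p,\mu)+V(\mathbf p,\mathbf t^*).\tag{6}$$

Let $\mathbf u^*=(\mathbf t^*,\phi_{\mathbf t^*}(v^*))$. At $\mathbf t^*$ we have $\omega_e=1$ on $\pi(v^*)$. Comparing edge by edge gives, for every $y$,
$$\ell^\omega(y,v^*)+\sum_{e\in\pi(y)}w_e(1-\omega_e)=\ell^H(y,v^*).$$
By Lemma 5(a), therefore,
$$\psi^{\rm qu}(\mathbf p,\mathbf u^*)=\ell^H(\mathbf p,v^*)+V(\mathbf p,\mathbf t^*).\tag{7}$$
Subtracting (7) from (6) shows that $\mathbf u^*$ is a minimizer and that $\mathbf R_{\mathbf p}^{\psi^{\rm qu}}[\mathbf u]\ge\mathbf R_{\mathbf p}^{\ell^H}[\mu]$. Lemma 1 now gives the excess risk bound.

**Size.** The point $\mathbf u^*$ lies in the stated box. On that box $\delta^\pm_{e,j}$ and $\gamma_{e,j}$ are at most $b-1$. Hence $Q_e\le P_e\le2k(b-1)$, $G_e\le1+16k(b-1)$ and $G_{e,j}\le8(b-1)$. It follows that
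$$C_e\le\tfrac{k+5}2+48k(b-1)\le48kb-2.$$
The first two terms of (3) total at most $2\Lambda$, and the quantile terms at most $410kb\Lambda$. So $\psi^{\rm qu}\le458\,kb\Lambda\le5000\,kL^{1/k}\Lambda$. □

### B.7. Proof of Theorem 7

Let $(\psi,\Upsilon,\xi)$ satisfy (1), and write $B=B(\psi)$.

**Part (a).** Take $y,y'$ at distance $\Lambda$, and let $\mathbf q$ be uniform on the nodes of the path between them. For $0<\eta<\frac12$ and $\theta\in[0,1]$, put
$$\mathbf p_\theta=(1-\eta)\big((1-\theta)\mathbf 1_y+\theta\mathbf 1_{y'}\big)+\eta\mathbf q,\qquad F(\theta)=\inf_{\mathbf u}\psi(\mathbf p_\theta,\mathbf u).$$
The function $F$ is concave, with values in $[0,B]$. Each edge $e$ of the path splits the mass evenly at one value $\theta_e\in(0,1)$. These values are distinct and tend to $\frac12$ as $\eta\to0$. At $\theta_e$ the optimal nodes are exactly the endpoints $v,v'$ of $e$. At nearby $\theta\ne\theta_e$, only the endpoint on the heavier side is optimal.

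Consider the convex set $U=\{\mathbf u:\mathbf R^\psi_{\mathbf p_{\theta_e}}[\mathbf u]\le\delta\}$. For small $\delta>0$, (1) gives $\Upsilon(U)\subseteq\{v,v'\}$.

Both values occur. Indeed, $\mathbf p_{\theta_e}\le(1+o(1))\mathbf p_\theta$ coordinatewise as $\theta\to\theta_e$, while $\psi\ge0$ and $F$ is continuous at $\theta_e$. So for $\theta$ close to $\theta_e$ on either side, sufficiently accurate minimizers for $\mathbf p_\theta$ belong to $U$. By (1), they are mapped to the corresponding endpoint.

Since $U$ is connected, some $\mathbf u\in U$ lies in the closures of both $\Upsilon^{-1}(v)$ and $\Upsilon^{-1}(v')$. By continuity of $\psi$, for every $\theta$,
$$\xi\,\mathbf R^\psi_{\mathbf p_\theta}[\mathbf u]\ge\max\big(\mathbf R^{\ell^H}_{\mathbf p_\theta}[v],\mathbf R^{\ell^H}_{\mathbf p_\theta}[v']\big)\ge2(1-\eta)w_e|\theta-\theta_e|.$$
Add these inequalities at $\theta_e\pm a$ for small $a>0$, use that $\psi(\mathbf p_\theta,\mathbf u)$ is affine in $\theta$, and let $\delta\to0$. We obtain
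$$2F(\theta_e)-F(\theta_e+a)-F(\theta_e-a)\ge J_ea,\qquad J_e=4(1-\eta)w_e/\xi.$$

So the slope of $F$ drops by at least $J_e$ at $\theta_e$. Therefore
$$F(\theta)-\sum_eJ_e\min\{\theta(1-\theta_e),\,\theta_e(1-\theta)\}$$
is concave. It is nonnegative at $0$ and $1$, and hence at $\frac12$. Thus $B\ge\frac12\sum_eJ_e\min(\theta_e,1-\theta_e)$, where the sum is over the path. Letting $\eta\to0$ gives $\xi B\ge\Lambda$.

**Part (b).** Let $r=\varepsilon\Lambda$, and let $y_1,\dots,y_N$ have pairwise distances at least $r$, where $N=N(\varepsilon)\ge2$. Put
$$\Phi(\mathbf u)=\max_y\psi(y,\mathbf u),\qquad f_i(\mathbf u)=\tfrac34\psi(y_i,\mathbf u)+\tfrac14\Phi(\mathbf u)=\max_{\mathbf q\in\Delta_n}\psi\big(\tfrac34\mathbf 1_{y_i}+\tfrac14\mathbf q,\mathbf u\big).$$
The function being maximized is continuous, convex in $\mathbf u$ and affine in $\mathbf q$, and $\Delta_n$ is compact. By the minimax theorem (Sion, 1958), there is $\mathbf p^i=\frac34\mathbf 1_{y_i}+\frac14\mathbf q^i$ with $\inf\psi(\mathbf p^i,\cdot)=\inf f_i$.

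The triangle inequality gives $\ell^H(\mathbf p^i,v)-\ell^H(\mathbf p^i,y_i)\ge\frac12\ell^H(v,y_i)$ for every node $v$. Hence, for all $\mathbf u$,
$$\ell^H(\Upsilon(\mathbf u),y_i)\le2\xi\,\mathbf R^\psi_{\mathbf p^i}[\mathbf u]\le2\xi\big(f_i(\mathbf u)-\inf f_i\big).\tag{8}$$

Fix $0<\theta<\min\{1,r/(16\xi B)\}$, and choose $\eta>0$ with $2\xi(\eta+4\theta(B+\eta))<r/2$. Pick $\mathbf u_i$ with $f_i(\mathbf u_i)\le\inf f_i+\eta\le B+\eta$. Then $\Phi(\mathbf u_i)\le4(B+\eta)$. By convexity, $f_i\le\Phi\le4(B+\eta)$ on the polytope $A=\operatorname{conv}\{\mathbf u_1,\dots,\mathbf u_N\}$.

On $A_i=(1-\theta)\mathbf u_i+\theta A\subseteq A$ we therefore have $f_i-\inf f_i\le\eta+4\theta(B+\eta)$. By (8), $\Upsilon$ maps $A_i$ to nodes at distance less than $r/2$ from $y_i$. So the sets $A_i$ are pairwise disjoint.

Comparing volumes in the affine hull of $A$, whose dimension is at most $d$, gives $N\theta^d\le1$. This holds for all admissible $\theta$, and $N\ge2$. Hence $r/(16\xi B)\le N^{-1/d}$, which is the claim. □

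### B.8. Proof of Corollary 8

The unweighted star has $N(1)=L$. For this tree, Theorem 7(b) gives $\kappa_d\ge L^{1/d}/16$ and $d_K\ge\log L/\log(16K)$. Together with $d_K\ge1$, this proves the lower bounds.

For the upper bound in (a), apply Theorem 6 with $k=\lfloor d/4\rfloor$ and leave the remaining coordinates unused.

In (b), Proposition 3 covers every bounded range of $K$. So assume $K\ge\max\{(\log_2L)^2,(5\cdot10^4)^4\}$, and let $k=\lceil4\log L/\log K\rceil$. Then $L^{1/k}\le K^{1/4}$ and $k\le5\log_2L\le5\sqrt K$. Theorem 6 gives normalized constant at most $5\cdot10^4K^{3/4}\le K$ in dimension $4k$. □

### B.9. Proof of Theorem 9

Write $a=\operatorname{ent}_K(H)>0$. If dimension $d$ achieves normalized constant at most $K$, then Theorem 7(b) and $K/\varepsilon\ge2$ give
$$N(\varepsilon)\le(16K/\varepsilon)^d\le(K/\varepsilon)^{5d}.$$
So $d\ge a/5$.

For the upper bound, note that each root-to-leaf path contains at most $1+1/\varepsilon\le K/\varepsilon$ nodes of an $\varepsilon\Lambda$-separated set. Hence $a\le1+\log_2L$. Set
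$$k=\lceil8a\rceil,\quad m=\lceil\log_2\log_2(2L)\rceil,\quad x_0=\max\{K,(10^5k)^2\},\quad x_{i+1}=x_i^2,\quad\varepsilon_i=K/x_i.$$
By the definition of $a$, we have $N(\varepsilon_i)\le x_i^a$.

**Splitting by scale.** Let $\operatorname{reach}(e)$ be the largest distance from the upper endpoint of $e$ to a leaf below $e$, divided by $\Lambda$. Partition $E$ into the following classes:

- $E_{\rm top}$, the edges with reach greater than $\varepsilon_0$;
- $E_i$ for $0\le i<m$, the edges with reach in $(\varepsilon_{i+1},\varepsilon_i]$;
- $E_m$, the edges with reach at most $\varepsilon_m$.

For each nonempty class, form a rooted tree $H_{\rm top}$ or $H_i$ by contracting all other edges.

The leaves of a contracted tree correspond to edges of its class, no one of which lies below another. If these edges have reach greater than $\varepsilon$, then choosing a deepest leaf of $H$ below each gives an $\varepsilon\Lambda$-separated set. So $H_{\rm top}$ has at most $x_0^a$ leaves, and for $i<m$ the tree $H_i$ has at most $x_{i+1}^a\le x_i^{k/4}$ leaves. The bound $x_i^{k/4}$ also holds for $i=m$, because $x_m^{k/4}\ge2^{2^m}\ge L$.

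On any root path, the edges of $E_i$ have total length at most $\Lambda$ times the reach of the highest one. So $H_i$ has diameter at most $2\varepsilon_i\Lambda$.

**Combining the surrogates.** Use Proposition 3 on $H_{\rm top}$, and Theorem 6 with parameter $k$ on each $H_i$. Evaluate each surrogate at the image of the label under the contraction, and add them using separate variables.

The regret of the sum is the sum of the regrets. Contraction preserves $w_e$ and $S_e(\mathbf p)$ for the surviving edges. By (2), concatenating the scores of the components shows that the sum admits edge scores on $H$. So (1) holds with $\xi=2$.

The numbers $x_i^{-3/4}$ at least halve at each step, so the size of the sum is at most
$$\frac\Lambda2+\sum_{i=0}^m5000\,k\,x_i^{1/4}\cdot\frac{2K\Lambda}{x_i}\le\frac\Lambda2+2\cdot10^4\,kK\Lambda\,x_0^{-3/4}\le\frac\Lambda2+\frac{K\Lambda}5.$$
The normalized constant is thus at most $1+2K/5\le K$.

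**Counting dimensions.** The trees $H_i$ use at most $4k(m+1)$ dimensions in total. If $x_0=K$, then $\varepsilon_0=1$ and $E_{\rm top}$ is empty. Otherwise $H_{\rm top}$ uses at most $2\lceil a\log_2x_0\rceil+1$ dimensions, where $\log_2x_0=2\log_2(10^5k)=O(\log_2\log_2(4L))$. The total dimension is $O\big((1+a)\log_2\log_2(4L)\big)$. □
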